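# Averaging and Proximality: A Short Proof of the Guarantees for Moreau-Smoothed Best-Response Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao and Shanbhag established convergence, rate, and sample complexity guarantees for four Moreau-smoothed best-response (BR) schemes in stochastic nonsmooth games. We give a short, self-contained proof of these guarantees for the same schemes. First, in strongly convex games, the smoothed BR is the fixed point of an explicit average of the current strategy and a proximal map. The inner solver is the Picard iteration of this average, so its linear rate and the contractivity of the BR map both follow from the triangle inequality. Second, in weakly convex games, the BR is a single projection, and the same convergence proofs apply. The argument also removes several hypotheses and corrects some constants.

**Key words.** nonsmooth games, Nash equilibria, quasi-Nash equilibria, best-response schemes, proximal maps

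## 1 Introduction

Best-response schemes seek a Nash equilibrium (NE) by letting players repeatedly optimize against their rivals' current strategies. We study them for the $N$-player game in which player $i$ solves
$$\min_{x_i\in X_i} f_i(x_i,x_{-i})\triangleq\mathbb E[\tilde f_i(x_i,x_{-i},\boldsymbol\xi)].$$
Here $X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed, and convex, and $X\triangleq\prod_iX_i$. Each $f_i(\bullet,x_{-i})$ is real-valued, possibly nonsmooth, and either strongly or weakly convex.

### 1.1 Related work

Two lines of analysis are relevant. (I) *Contractivity.* Facchinei and Pang [5] gave a matrix condition under which the proximal BR map of a smooth game contracts. Lei, Shanbhag, Pang, and Sen [9] derived rates and complexities for inexact stochastic versions. (II) *Potentiality.* Lei and Shanbhag [8] proved asymptotic convergence of asynchronous BR schemes, and Xiao [13] obtained complexity bounds for gradient schemes.

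Xiao and Shanbhag [14] extended both lines of BR analysis to nonsmooth games by Moreau smoothing. Theirs is the only proof of these results known to us. It treats the Moreau envelope as a general smooth function, whereas we work with the underlying proximal map. Table 1 shows what this saves.

| Step | In [14] | Here |
|---|---|---|
| Contractivity | Strong convexity of the envelope; two variational inequality computations | Triangle inequality; nonexpansive projection |
| Inner solver | Gradient descent theorem [3], Young's inequality, and an auxiliary rate, following [7] | One induction |
| Descent and residual under convexity | Descent lemma and a separate residual lemma | One line each |
| Descent under weak convexity | Imported smoothness constant and descent lemma | A trial point in the envelope |
| Almost sure convergence | Supermartingale theorems and proofs imported from [8, 9] | A nonnegative series with finite mean is finite a.s. |

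*Table 1: Comparison of the two proofs.*

Several ingredients are borrowed. The average (3) is Browder's device for nonexpansive maps [2], and its fixed-point equation is an implicit form of the known formula for the proximal map of an envelope [1, Ch. 6]. The outer geometric recursion follows [9], and the telescoping of the potential follows [8, 14]. The proof of Theorem 4.1 and the residual estimate in Theorem 4.3 were already short in [14], and we keep their arguments.

### 1.2 Outline and contributions

The main result of [14] is the set of guarantees in its Table 2, together with the two statements relating smoothed and original equilibria. After the preliminaries in Section 2, we prove these in Sections 3 and 4. Section 5 compares constants and records the corrections needed.

(I) **Strongly convex games.** One identity gives equilibrium invariance, feasibility of the iterates, contractivity, and the rate of the inner solver. The asynchronous scheme converges for every proximal weight $\mu>0$.

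(II) **Weakly convex games.** No further convergence proof is needed, only a check of the same one-step estimates. The condition $\eta\rho_i\le 1/2$ relaxes to $\eta\rho_i<1$, and the differentiability hypothesis in [14, Thm. 4.5] is dropped.

| Result | Statement in [14] | Here |
|---|---|---|
| Invariance of NE | Prop. 3.1 | Prop. 3.1 |
| Synchronous BR (**MS-SBR**) | Thms. 3.1–3.3 | Thms. 3.1–3.2 |
| Asynchronous BR (**MS-ABR**) | Thms. 3.4–3.6 | Thm. 3.3 |
| Approximation of equilibria | Thm. 4.1 | Thm. 4.1 |
| Surrogated synchronous BR (**MS-SSBR**) | Thms. 4.2–4.4 | Thm. 4.2 |
| Surrogated asynchronous BR (**MS-SABR**) | Thms. 4.5–4.7 | Thm. 4.3 |

*Table 2: Where each guarantee is proved.*

**Notation.** $\Pi_Y$ and $\mathbf 1_Y$ are the projection onto $Y$ and the indicator of $Y$. The symbol $\Delta$ denotes the difference between the values of a quantity at two arguments. Matrix norms are spectral, and $\|Z\|_{L^2}\triangleq(\mathbb E\|Z\|^2)^{1/2}$. All maps are assumed measurable, and $\eta,\mu>0$ are fixed.

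## 2 Preliminaries

### 2.1 Moreau envelopes

Let $\phi-\frac\sigma2\|\bullet\|^2$ be proper, closed, and convex, where $\sigma\in\mathbb R$ and $1+\eta\sigma>0$. Put $\partial\phi(y)\triangleq\partial(\phi-\frac\sigma2\|\bullet\|^2)(y)+\sigma y$. The Moreau envelope is
$$h(z)\triangleq\min_y\left\{\phi(y)+\tfrac1{2\eta}\|y-z\|^2\right\}.$$
Its unique minimizer $J(z)$ is characterized by
$$F(z)\triangleq\tfrac1\eta(z-J(z))\in\partial\phi(J(z)).\tag{1}$$
The following facts are classical [1, 10].

**Lemma 2.1.** (i) $J$ is $(1+\eta\sigma)^{-1}$-Lipschitz.

(ii) $\nabla h=F$, and $h(y)\le h(z)+\langle F(z),y-z\rangle+\frac1{2\eta}\|y-z\|^2$.

(iii) If $\sigma\ge0$, then $h$ is convex and $F$ is $\eta^{-1}$-Lipschitz.

*Proof.* By (1), $\langle\Delta F,\Delta J\rangle\ge\sigma\|\Delta J\|^2$. Pairing $\Delta z=\Delta J+\eta\Delta F$ with $\Delta J$ gives (i). Using $J(z)$ as a trial point in $h(y)$ gives the inequality in (ii). Exchanging $y$ and $z$ gives a matching lower bound, so $\nabla h=F$ by continuity of $F$. If $\sigma\ge0$, pairing with $\Delta F$ gives $\langle\Delta z,\Delta F\rangle\ge\eta\|\Delta F\|^2$, and (iii) follows. ∎

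We write $h_i,J_i,F_i$ for these objects when $\phi=f_i(\bullet,x_{-i})+\mathbf 1_{Y_i}$ and $\sigma=\sigma_i$. There are two regimes.

- In Section 3, $f_i(\bullet,x_{-i})$ is $\sigma_i$-strongly convex and $Y_i=X_i$.
- In Section 4, it is $\rho_i$-weakly convex, $\sigma_i=-\rho_i$, $\eta\rho_i<1$, and $Y_i=\mathbb R^{n_i}$.

### 2.2 Sampling a proximal point

The sample complexity statements assume a bounded oracle. At any $y\in Y_i$ and $x_{-i}\in X_{-i}$, a fresh sample yields $g$ with $\mathbb Eg\in\partial_{x_i}f_i(y,x_{-i})$ and $\mathbb E\|g\|^2\le B^2$.

Starting from $y_0=z\in Y_i$, with $g_t$ sampled at $y_t$, the projected stochastic subgradient method is
$$y_{t+1}=\Pi_{Y_i}[y_t-\alpha_tv_t],\qquad v_t=g_t+\tfrac1\eta(y_t-z),\qquad\alpha_t=\tfrac1{(\sigma_i+1/\eta)(t+1)}.\tag{PSSM}$$
Its standard error bound [4, 11] is quoted in [14]. We include a proof.

**Lemma 2.2.** There is $Q>0$, depending only on $B$, $\eta$, and $(\sigma_i)_i$, such that $\mathbb E\|y_t-J_i(z,x_{-i})\|^2\le 2Q/(t+1)$ for all $t\ge0$.

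*Proof.* The quantity $u_t=\|y_t-z\|_{L^2}$ satisfies $u_0=0$ and $u_{t+1}\le|1-\alpha_t/\eta|u_t+\alpha_tB$. Once $\alpha_t\le\eta$, the right side is at most $\max\{u_t,\eta B\}$. Hence $u_t$ is bounded, and $\alpha_0^2\mathbb E\|v_t\|^2\le Q$ for a constant $Q$ of the stated kind.

Let $r_t$ be the mean squared error. The proximal objective is $\alpha_0^{-1}$-strongly convex, so expanding the square gives
$$r_{t+1}\le\left(1-\tfrac2{t+1}\right)r_t+\tfrac Q{(t+1)^2}.$$
At $t=0$ this reads $r_0+r_1\le Q$. For $t\ge1$ it gives $t(t+1)r_{t+1}\le(t-1)t\,r_t+Q$, which sums to $r_{t+1}\le Q/(t+1)$. ∎

When all $\eta\sigma_i\ge-1/2$, the proof gives $u_t\le2\eta B$ and permits $Q=36\eta^2B^2$. Thus $Q$ hides no negative power of $\eta$.

### 2.3 Inexact response schemes

Take a response map $\hat x:X\to X$, a starting point $x^0\in X$, and deterministic tolerances $\varepsilon_i^k\ge0$. A player who updates at step $k$ chooses $x_i^{k+1}\in X_i$ with
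$$\mathbb E\big[\|x_i^{k+1}-\hat x_i(x^k)\|^2\,\big|\,x^k,\ i\text{ updates}\big]\le(\varepsilon_i^k)^2.\tag{2}$$
In the *synchronous* scheme every player updates. In the *asynchronous* scheme only one does, and it is player $i$ with probability $p_i>0$, independently of the past.

A solver has *cost constant* $A$ if it meets any tolerance $\varepsilon>0$ with at most $A\varepsilon^{-2}$ samples. We write $S_i$ for the expected total number of samples used by player $i$.

## 3 Inexact BR schemes for strongly convex games

**MS-SBR** and **MS-ABR** are the synchronous and asynchronous schemes for
$$\hat x_i(x)\triangleq\operatorname*{argmin}_{z\in\mathbb R^{n_i}}\left\{h_i(z,x_{-i})+\tfrac\mu2\|z-x_i\|^2\right\}.$$
Put $\theta\triangleq1/(1+\eta\mu)$ and $\kappa_i\triangleq\theta/(1+\eta\sigma_i)<1$.

**Proposition 3.1** (Averaging and invariance). (i) $\hat x_i(x)$ is the fixed point of the $\kappa_i$-contraction
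$$\Phi(z)\triangleq(1-\theta)x_i+\theta J_i(z,x_{-i}).\tag{3}$$
In particular, $\hat x$ maps $X$ into $X$.

(ii) The fixed points of $\hat x$, the NE of the original game, and the NE of the unconstrained game with objectives $h_i$ coincide.

*Proof.* Lemma 2.1(i) gives the contraction factor. By the definition of $F_i$,
$$z-\Phi(z)=\theta\eta\,\big[F_i(z,x_{-i})+\mu(z-x_i)\big].\tag{4}$$
The bracket is the gradient of the strongly convex BR objective, and $J_i$ takes values in the convex set $X_i$. This proves (i).

By (3), $\hat x_i(x)=x_i$ if and only if $J_i(x)=x_i$. By (1), this says that $x_i$ minimizes $f_i(\bullet,x_{-i})$ on $X_i$. It also says that $F_i(x)=0$, that is, $x_i$ minimizes the convex function $h_i(\bullet,x_{-i})$. ∎

### 3.1 MS-SBR under strong convexity

#### 3.1.1 Convergence analysis

*Assumption A.* For each $z\in X_i$, the map $F_i(z,\bullet)$ is $L_{-i}$-Lipschitz on $X_{-i}$. Moreover $\|\Gamma\|<1$, where
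$$\Gamma_{ii}\triangleq\frac\mu{m_i},\qquad\Gamma_{ij}\triangleq\frac{L_{-i}}{m_i}\quad(j\ne i),\qquad m_i\triangleq\mu+\frac{\sigma_i}{1+\eta\sigma_i}.$$

**Theorem 3.1** (Convergence and linear rate of MS-SBR). Under Assumption A, the following hold.

(i) $\hat x$ is a $\|\Gamma\|$-contraction of $X$, and its fixed point $x^*$ is the unique NE.

(ii) If the tolerances are summable, or merely square summable, then $x^k\to x^*$ a.s.

(iii) Let $e_k\triangleq\mathbb E\|x^k-x^*\|$. Suppose $e_0\le\sqrt NC$ and $\varepsilon_i^k=\nu^{k+1}$ with $\nu\in(0,1)$. Put $c\triangleq\max\{\|\Gamma\|,\nu\}$, take $q\in(c,1)$, and let $D\triangleq1/(\mathrm e\log(q/c))$. Then $e_k\le\sqrt N(C+D)q^k$ for all $k\geq 0$.

*Proof.* The map $J_i(z,\bullet)$ is $\eta L_{-i}$-Lipschitz. Subtracting the fixed-point equations for (3) at two points of $X$ gives
$$\|\Delta\hat x_i\|\le(1-\theta)\|\Delta x_i\|+\kappa_i\|\Delta\hat x_i\|+\theta\eta L_{-i}\|\Delta x_{-i}\|.$$
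Since $1-\theta=\theta\eta\mu$ and $1-\kappa_i=\theta\eta m_i$, we obtain
$$\|\Delta\hat x_i\|\le\sum\nolimits_j\Gamma_{ij}\|\Delta x_j\|.\tag{5}$$
Thus $\|\Delta\hat x\|\le\|\Gamma\|\|\Delta x\|$. Banach's theorem and Proposition 3.1 give (i).

With $w_k\triangleq\|x^k-\hat x(x^{k-1})\|$, iterating the contraction gives
$$\|x^k-x^*\|\le\|\Gamma\|^k\|x^0-x^*\|+\sum_{j=1}^k\|\Gamma\|^{k-j}w_j.\tag{6}$$
In (ii), $\mathbb E\sum_kw_k^2<\infty$ by (2). So $w_k\to0$ a.s., and the right side of (6) tends to zero.

In (iii), $\mathbb Ew_j\le\sqrt N\nu^j$, so (6) gives $e_k\le\sqrt N(C+k)c^k$. Finally, $k(c/q)^k\le D$ because $t\mathrm e^{-t}\le1/\mathrm e$. ∎

#### 3.1.2 Complexity analysis

The inner solver of [14] is the inexact Moreau-smoothed gradient method. Starting from $z^0=x_i$, it takes gradient steps with stepsize $(\eta^{-1}+\mu)^{-1}=\theta\eta$ on the BR objective. At step $t$, it replaces $J_i(z^t,x_{-i})$ by the output $y^t$ of $\lfloor T_0\beta^{-(t+1)}\rfloor$ steps of (PSSM) started at $z^t$. By (4), this method is exactly
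$$z^{t+1}=(1-\theta)x_i+\theta y^t.\tag{IMGM}$$
It is therefore the sampled Picard iteration of $\Phi$, and its iterates stay in $X_i$.

**Proposition 3.2** (Rate and cost of IMGM). Let $x\in X$, $T_0>0$, $\kappa\triangleq\max_i\kappa_i$, and $\beta\in(\kappa^2,1)$. Then
$$\mathbb E\|z^t-\hat x_i(x)\|^2\le\Theta\beta^t,\qquad\Theta\triangleq\frac{2Q\max\{1,1/T_0\}}{(\sqrt\beta-\kappa)^2}.$$
Consequently, (IMGM) has cost constant $A=T_0\Theta/(\beta(1-\beta))$.

*Proof.* Let $b_t=\|z^t-\hat x_i(x)\|_{L^2}$. Contractivity of $\Phi$ and Lemma 2.2 give
$$b_0\le\frac{\|x_i-\Phi(x_i)\|}{1-\kappa}\le\frac{\sqrt{2Q}}{1-\kappa},\qquad b_{t+1}\le\kappa b_t+\sqrt{2Q\beta^{t+1}/T_0}.$$
By induction, $b_t\le\sqrt{\Theta\beta^t}$. Stop at the first $j$ with $\Theta\beta^j\le\varepsilon^2$. If $j=0$, no samples are used. Otherwise $\Theta\beta^{j-1}>\varepsilon^2$, and the number used is at most $T_0\beta^{-j}/(1-\beta)\le A\varepsilon^{-2}$. ∎

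Since $A$ is nondecreasing in $T_0$, we may let $T_0$ vary with $i$ and $k$ and evaluate $A$ at an upper bound.

**Theorem 3.2** (Complexities of MS-SBR). In the setting of Theorem 3.1(iii), let $\Lambda\triangleq\sqrt N(C+D)/\epsilon>1$.

(i) $e_K\le\epsilon$ for $K=\lceil\log\Lambda/\log(1/q)\rceil$.

(ii) Take $\nu=\|\Gamma\|$ and $q=\nu^{1/(1+\delta)}$ with $\delta>0$. For any $\delta'\ge0$ and $\bar v\triangleq\nu^{-2(1+\delta')}$,
$$S_i\le\frac{A\bar v^2}{\bar v-1}\,\Lambda^{2(1+\delta)(1+\delta')}.$$

*Proof.* Part (i) follows from the linear rate. For (ii), $S_i\le A\sum_{k=1}^K\bar v^k\le\frac{A\bar v^2}{\bar v-1}\bar v^{K-1}$. Now use $\bar v=q^{-2(1+\delta)(1+\delta')}$ and $q^{1-K}\le\Lambda$. ∎

### 3.2 MS-ABR under strong convexity

*Assumption B.* Each $X_i$ is compact, with diameter at most $d$. There is $P:X\to\mathbb R$ such that $P(z,x_{-i})-P(x)=h_i(z,x_{-i})-h_i(x)$ for all $i$, $x\in X$, and $z\in X_i$.

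The residual is $G\triangleq(F_i)_i$. Write $s_i(x)\triangleq\hat x_i(x)-x_i$, and set $a\triangleq\mu$, $\ell\triangleq\mu+1/\eta$, and $M\triangleq d/\eta$.

**Lemma 3.1.** Under Assumption B, $P$ and $\hat x$ are continuous on $X$, and for $x\in X$,
$$h_i(\hat x_i(x),x_{-i})\le h_i(x)-a\|s_i(x)\|^2,\qquad\|G_i(x)\|\le\ell\|s_i(x)\|,\qquad\|F_i(x)\|\le M.\tag{7}$$

*Proof.* By (4), $F_i(\hat x_i(x),x_{-i})=-\mu s_i(x)$. The first bound is then the gradient inequality for the convex function $h_i(\bullet,x_{-i})$ at $\hat x_i(x)$. The second holds because $F_i(\bullet,x_{-i})$ is $\eta^{-1}$-Lipschitz. The third holds because $x_i,J_i(x)\in X_i$.

By the third bound, $P$ is $M$-Lipschitz in each block, hence continuous. Then $\hat x_i(x)$ is the unique minimizer, over the compact set $X_i$, of the jointly continuous function $P(z,x_{-i})+\frac\mu2\|z-x_i\|^2$. It is therefore continuous in $x$. ∎

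Let $V\triangleq\mathbb EP(x^0)-\min_XP$, $\bar M\triangleq V+M$, and $\varepsilon^k_{\max}\triangleq\max_i\varepsilon_i^k$. Let $R_K$ be uniform on $\{0,\dots,K-1\}$ and independent of the iterates.

**Theorem 3.3** (Convergence, rate, and complexities of MS-ABR). Under Assumption B, the following hold.

(i) For every $k$,
$$\mathbb E[P(x^{k+1})\mid x^k]\le P(x^k)-a\sum\nolimits_ip_i\|s_i(x^k)\|^2+M\varepsilon^k_{\max}.$$
If $\sum_k\varepsilon^k_{\max}<\infty$, then a.s. every limit point of $\{x^k\}$ is a fixed point of $\hat x$, hence an NE.

(ii) If $p_i=1/N$ and $\varepsilon^k_{\max}=1/K$ for $k<K$, then
$$\mathbb E\|G(x^{R_K})\|^2\le\frac{N\ell^2\bar M}{aK}.$$

(iii) With $p_i=1/N$, $\varepsilon_i^k=1/K$, and $K=\lceil N\ell^2\bar M/(a\epsilon^2)\rceil$, we have $\mathbb E\|G(x^{R_K})\|\le\epsilon$ and $S_i\le AK^3/N$.

*Proof.* When player $i$ updates, the first and third bounds in (7) give
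$$P(x^{k+1})-P(x^k)\le-a\|s_i(x^k)\|^2+M\|x_i^{k+1}-\hat x_i(x^k)\|.$$
Conditional expectation and (2) give the recursion. Summing it yields
$$a\,\mathbb E\sum_{k<K}\sum_ip_i\|s_i(x^k)\|^2\le V+M\sum_{k<K}\varepsilon^k_{\max}.\tag{8}$$
For summable tolerances, the infinite series on the left has finite mean. Hence $\hat x(x^k)-x^k\to0$ a.s., and continuity of $\hat x$ completes (i).

Part (ii) combines (8) with the second bound in (7). For (iii), apply Jensen's inequality and note that player $i$ makes $K/N$ updates on average, each using at most $AK^2$ samples. ∎

## 4 Inexact BR schemes for weakly convex games

### 4.1 Approximate QNE under Moreau smoothing

A point $x^*\in X$ is an $\epsilon$-quasi-Nash equilibrium ($\epsilon$-QNE) if each player's directional derivative satisfies $f_i'(x^*;z-x_i^*)\ge-\epsilon$ for all $z\in X_i$. The case $\epsilon=0$ is the QNE of [12]. A *smoothed QNE* is a QNE of the game with objectives $h_i$ on $X$, meaning that $\langle F_i(x^*),z-x_i^*\rangle\ge0$ for all $i$ and $z\in X_i$.

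**Theorem 4.1** (QNE approximation). Suppose each $X_i$ has diameter at most $d$, and each $\partial_{x_i}f_i(\bullet,x_{-i})$ is $L$-Lipschitz in the Hausdorff distance. Then a smoothed QNE $x^*$ with $\max_i\|F_i(x^*)\|\le M^*$ is an $\eta LdM^*$-QNE.

*Proof.* By (1), $F_i(x^*)$ is a subgradient at a point within $\eta M^*$ of $x_i^*$. So some $u\in\partial_{x_i}f_i(x^*)$ lies within $\eta LM^*$ of $F_i(x^*)$. For $z\in X_i$, it follows that $f_i'(x^*;z-x_i^*)\ge\langle u,z-x_i^*\rangle\ge-\eta LdM^*$. ∎

### 4.2 MS-SSBR under weak convexity

**MS-SSBR** and **MS-SABR** are the synchronous and asynchronous schemes whose response minimizes, over $X_i$, the surrogate
$$\hat h_i(z;x)\triangleq h_i(x)+\langle F_i(x),z-x_i\rangle+\tfrac\mu2\|z-x_i\|^2.$$
Completing the square gives
$$\hat x_i(x)=\Pi_{X_i}\big[x_i-F_i(x)/\mu\big].\tag{9}$$
The fixed points of $\hat x$ are thus exactly the smoothed QNE.

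The one-step solver O-IMGM of [14] evaluates (9) with $J_i(x)$ replaced by an output $y$ of (PSSM) started at $x_i$. Its error is at most $\|y-J_i(x)\|/(\mu\eta)$. By Lemma 2.2, using $\lfloor A\varepsilon^{-2}\rfloor$ steps, it has cost constant
$$A=2Q/(\mu\eta)^2.\tag{10}$$

*Assumption C.* For each fixed $z\in X_i$, $\|\Delta\nabla_z\hat h_i(z;x)\|\le\hat L_i\|\Delta x_i\|+\hat L_{-i}\|\Delta x_{-i}\|$ on $X$, with $\hat L_i,\hat L_{-i}>0$. Moreover $\|\Gamma\|<1$, where now $\Gamma_{ii}\triangleq\hat L_i/\mu$ and $\Gamma_{ij}\triangleq\hat L_{-i}/\mu$ for $j\ne i$.

**Theorem 4.2** (Convergence, rate, and complexities of MS-SSBR). Under Assumption C, the conclusions of Theorems 3.1 and 3.2 hold for MS-SSBR, with "smoothed QNE" in place of "NE" and with $A$ from (10).

*Proof.* The point projected in (9) equals $z-\nabla_z\hat h_i(z;x)/\mu$ for any fixed $z$. Projections are nonexpansive, so Assumption C gives (5). The proofs of Theorems 3.1 and 3.2 use only (5), the identification of the fixed points, and the cost constant. ∎

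### 4.3 MS-SABR under weak convexity

*Assumption D.* Assumption B holds for the present $h_i$, and $\|F_i(x)\|\le M$ for some $M>0$, all $i$, and all $x\in X$.

For $\gamma\ge1/\mu$, the residual is now $G_i(x)\triangleq\gamma^{-1}(x_i-\Pi_{X_i}[x_i-\gamma F_i(x)])$.

**Theorem 4.3** (Convergence, rate, and complexities of MS-SABR). Suppose Assumption D holds and $\mu>\frac1{2\eta}$. Then the conclusions of Theorem 3.3 hold for MS-SABR, with "smoothed QNE" in place of "NE", $a=\mu-\frac1{2\eta}$, $\ell=\mu$, and $A$ from (10).

*Proof.* It suffices to verify the conclusions of Lemma 3.1. Dropping the argument $x$, optimality in (9) reads
$$\langle F_i+\mu s_i,\,z-\hat x_i\rangle\ge0\qquad(z\in X_i).$$
Taking $z=x_i$ gives $\langle F_i,s_i\rangle\le-\mu\|s_i\|^2$, and Lemma 2.1(ii) yields the first bound in (7).

Optimality also says that $\hat x_i=\Pi_{X_i}[\hat x_i-\gamma(F_i+\mu s_i)]$. This point lies within $(\gamma\mu-1)\|s_i\|$ of $\Pi_{X_i}[x_i-\gamma F_i]$, so $\|G_i\|\le\mu\|s_i\|$. The third bound is assumed, and it makes $P$ continuous as before.

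Finally, $F_i(\bullet,x_{-i})$ is Lipschitz uniformly in $x_{-i}$ by Lemma 2.1(i). As $t\downarrow0$, the continuous functions $[P(x_i+t(z-x_i),x_{-i})-P(x)]/t$ therefore converge uniformly on $X\times X_i$ to $\langle F_i(x),z-x_i\rangle$. Thus $\hat h_i(z;x)-h_i(x)$ is jointly continuous, and its unique minimizer $\hat x_i(x)$ over $X_i$ is continuous. ∎

Under the hypotheses of Theorem 4.1, the limits in Theorems 4.2 and 4.3 are $\mathcal O(\eta)$-QNE of the original game. In [14], this conclusion rests on the same theorem.

## 5 Comparison with the original statements

The convergence statements, linear rates, and potential recursions of [14] are contained in the theorems above. Our condition $e_0\le\sqrt NC$ holds whenever the given starting point satisfies $\|x_i^0-x_i^*\|\le C$ for all $i$. For a random starting point it must replace the blockwise bound in mean used in [14], which does not imply the asserted rate even at $k=0$. The remaining constants compare as follows.

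**Sublinear rates.** For $\mu\ge1/\eta$, the ratio $\ell^2/a$ is at most $4\mu$ for MS-ABR and $2\mu$ for MS-SABR. At $\mu=1/\eta$, the value used in the computations of [14], we obtain $4N\bar M/(\eta K)$ and $2N\bar M/(\eta K)$. The corresponding factors in [14, Thms. 3.5 and 4.6] are $8$ and $2$.

For larger $\mu$, those statements hold with their unspecified constant taken to be $\bar d\triangleq\eta\mu\bar M$. Dependence on $\mu$ is necessary, since exact iterates stop moving as $\mu\to\infty$.

**Sample complexity with IMGM.** Theorem 3.2 with $(\delta',\delta)=(\delta_1,\delta_2)$ gives [14, Thm. 3.3(ii)]. Theorem 3.3(iii) gives [14, Thm. 3.6(ii)], even with $\delta=0$, on using $K\le9N\bar d/(\eta\epsilon^2)$ for small $\epsilon$ as is done there. In both bounds, the constant $T$ of [14] must be taken at least $(1-\beta)A$.

This is a correction, because the inner iteration counts in [14] omit the factor $\Theta$. No bound independent of the noise level can hold. Indeed, a fixed number of gradient samples cannot distinguish the objectives $\frac12(x\pm\frac12)^2$ on $[-1,1]$ as the width of additive uniform noise tends to infinity. Our range $\beta\in(\kappa^2,1)$ contains the range $(\kappa,1)$ used in the proof in [14].

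**Sample complexity with O-IMGM.** Taking $\delta'=0$ in Theorem 4.2 gives
$$S_i\le\frac{2Q}{\mu^2\eta^2(1-\nu^2)\nu^2}\,\Lambda^{2(1+\delta)},$$
which is [14, Thm. 4.4(ii)]. For $\mu\ge1/\eta$ and small $\epsilon$, Theorem 4.3 gives $K\le3N\bar d/(\eta\epsilon^2)$ and
$$S_i\le\frac{54\,QN^2\bar d^{\,3}}{\eta^3\epsilon^6}.$$
This implies the $\eta^{-5}$ bound of [14, Thm. 4.7(ii)], with its oracle constant $Q'=Q\max\{1,\eta^2\}$.

## 6 Concluding remarks

Writing the smoothed best response in terms of the proximal map reduces the synchronous guarantees to (5) and the asynchronous guarantees to Lemma 3.1. Sampling enters only through the cost constant $A$. The same proofs therefore cover any other feasible inner solver whose mean squared error is inversely proportional to its number of samples.
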